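# A Short Proof of the Optimal Rate Region of Hierarchical Secure Aggregation with Cyclic User Association

Claude

*Autonomous unpublished manuscript*

**Abstract.** In hierarchical secure aggregation (HSA) with cyclic association, each of $K\ge2$ users is linked to $B$ consecutive relays out of $K$. A server must recover the sum of the users' inputs and learn nothing else, and no single relay may learn anything. For independent uniform inputs, dealer-generated keys and no collusion, Zhang, Li, Wan, Sun, Ji and Caire determined the optimal communication and key rates when $B\le K-1$, and all but the individual key rate when $B=K$. We give a short, self-contained proof of their theorem. One explicit construction, based on the divided differences of a random polynomial, replaces their gradient code and their three key designs. It uses any $K$ distinct nonzero field elements, and it extends to every finite field by grouping symbols. Their combinatorial converse for the source key rate is replaced by one application of the chain rule. The proof also shows that the minimum individual key rate at $B=K$ is $1/(K-1)$, which confirms their conjecture and completes the rate region.

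**Index Terms:** Secure aggregation, hierarchical network, cyclic association, divided differences, key rate.

## I. Introduction

### A. Secure Aggregation in Federated Learning

A federated learning server needs the sum of its clients' model updates, but the individual updates can reveal private data. Secure aggregation hides them behind masks that cancel in the sum [2]. In the information-theoretic version of the problem [3], secrecy means zero mutual information, and the costs of a protocol are the lengths of its messages and keys.

### B. Secure Aggregation in Hierarchical Networks

HSA places relays between the users and the server and requires secrecy against them as well. It was studied with one relay per user in [4]. Zhang *et al.* [1] let each of $K$ users reach $B$ cyclically consecutive relays. For $B\le K-1$ they proved that the optimal user upload, relay upload, individual key and source key rates are

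$$1,\qquad 1/B,\qquad 1/B,\qquad \max\{1,K/B-1\}.$$

For $B=K$ they determined three of the four minima and bounded the individual key rate within a factor of $2$.

Both halves of their proof are long. The scheme starts from the gradient code of Ye and Abbe [5] and then finds keys that its decoder cancels. This takes separate designs for $B=1$, for $2\le B\le K/2$ and for $K/2<B\le K-1$, and the last two rely on existence arguments for a suitable parameter. The converse for the source key expands a joint entropy in $B$ different orders, cuts each expansion into blocks, and reassembles the leftover terms.

### C. Summary of Contributions

In the model of [1], which Section II restates, we obtain the following.

- **One explicit scheme.** We choose the keys first and derive the input code from them. The keys are values of a random polynomial, and their contribution at each relay is a divided difference. A single interpolation lemma then gives the encoder, the decoder and server security for all $B\le K-1$.
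- **A short converse.** The bound $K/B-1$ on the source key rate follows from one fixed ordering of the relay messages.
- **The case $B=K$.** A single inequality gives the two remaining key bounds of [1]. It also shows that the individual key rate is at least $1/(K-1)$, which closes the gap left in [1].

### D. Related Work

The closest work is [1], which contains the only earlier proof of the theorem known to us. We keep its message format: each user reuses one key symbol on all its links, and each relay adds what it receives. Its design for $B>K/2$ also uses Vandermonde keys. Lemma 2, the bound $R_Y\ge1/(K-1)$, inequality (14) and the reduction of the $B=K$ scheme to $B=K-1$ come from [1] and are proved again here.

Xu *et al.* [6] study regular association patterns, including cyclic ones, with colluding relays and users. They do not require server security, so their results do not give the theorem considered here. In secure gradient coding, Wan *et al.* [7] mask the unwanted dimensions of a linear code with keys. Zhou *et al.* [8] bound the source key size in that problem through the counterpart of (14), assuming linear and symmetric transmissions.

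Our tools are classical. Evaluating a random polynomial to obtain keys goes back to Shamir [9], and carrying a message in a uniformly randomized coset to Ozarow and Wyner [10]. See [11] for divided differences. The argument for Lemma 3 is the chain-rule proof of the Madiman–Tetali lower bound on joint entropy [12]. To our knowledge, the divided-difference key design and Lemma 4 are new. The proofs below use only Lagrange interpolation, linear algebra and basic entropy inequalities.

*Paper Organization.* Sections II and III give the model and the theorem, and Section IV gives an example. The proof occupies Sections V and VI. Section VII discusses the case $B=K$, and Section VIII concludes.

*Notation Convention.* We write $[n]=\{1,\dots,n\}$, $Z_{\mathcal S}=(Z_k)_{k\in\mathcal S}$ and $Z_{1:n}=Z_{[n]}$, with $Z_{1:0}$ empty. Entropies are in $q$-ary units. An empty product equals $1$, and the zero polynomial has degree $-\infty$.

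## II. Problem Description

Fix $K\ge2$, $B\in[K]$ and a finite field $\mathbb F_q$. There are $K$ users, $K$ relays and one server. With indices taken modulo $K$, the relays of User $k$ and the users of Relay $i$ are

$$\mathcal B_k=\{k,\dots,k+B-1\},\qquad \mathcal U_i=\{i-B+1,\dots,i\}.$$

User $k$ holds an input $W_k\in\mathbb F_q^L$ and a key $Z_k$ of $L_Z$ symbols. The inputs $W=W_{1:K}$ are independent and uniform, and their sum is $S=\sum_kW_k$. The keys $Z_{1:K}$ are independent of $W$. A trusted dealer computes them from a source key $Z_\Sigma$ of $L_{Z_\Sigma}$ symbols.

User $k$ sends a message $X_{k,i}$ to each relay $i\in\mathcal B_k$. The tuple $X_k=(X_{k,i})_{i\in\mathcal B_k}$ is a function of $(W_k,Z_k)$ and has $L_X$ symbols in total. Relay $i$ observes $V_i=(X_{k,i})_{k\in\mathcal U_i}$ and sends the server a function $Y_i$ of $V_i$, with $L_{Y,i}$ symbols. Put $X=X_{1:K}$ and $Y=Y_{1:K}$.

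*Security model.* A scheme must satisfy

$$\text{[Recovery]}\qquad H(S\mid Y)=0, \tag{1}$$

$$\text{[Server security]}\qquad I(Y;W\mid S)=0, \tag{2}$$

$$\text{[Relay security]}\qquad I(V_i;W)=0\quad\text{for all } i\in[K]. \tag{3}$$

*Performance metrics.* The rates of a scheme are

$$R_X=\frac{L_X}{L},\qquad R_Y=\frac{\sum_iL_{Y,i}}{KL},\qquad R_Z=\frac{L_Z}{L},\qquad R_{Z_\Sigma}=\frac{L_{Z_\Sigma}}{L}.$$

The optimal region $\mathcal R^*$ is the closure of the set of rate tuples of such schemes, over all $L\ge1$.

## III. Main Result

**Theorem 1.** *In the model of Section II, let $K\ge2$, $1\le B\le K$ and $\bar B=\min\{B,K-1\}$. Over every finite field,*

$$\mathcal R^*=\left\{(R_X,R_Y,R_Z,R_{Z_\Sigma}):\ R_X\ge1,\ \ R_Y\ge\frac1{\bar B},\ \ R_Z\ge\frac1{\bar B},\ \ R_{Z_\Sigma}\ge\max\Big\{1,\frac K{\bar B}-1\Big\}\right\}. \tag{4}$$

*One scheme meets all four bounds with equality, with $L=m\bar B$ for any integer $m$ such that $q^m>K$.*

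Theorem 1 contains [1, Theorem 1]:

1. For $B\le K-1$, (4) is the region stated there.
2. For $B=K$, the corner of (4) is $\big(1,\frac1{K-1},\frac1{K-1},1\big)$. In [1] this tuple is shown to be achievable, with $R_X,R_Y,R_{Z_\Sigma}$ minimal and $R_Z$ within a factor of $2$ of its minimum. By (4), $R_Z$ is minimal as well.

For achievability it suffices to attain the corner. Independent repetition and zero padding then give every rational tuple in (4), and these tuples are dense in it.

## IV. Example

**Example 1.** Let $K=4$, $B=L=2$ and $q=5$, and write $W_k=(a_k,b_k)$. Draw $N_1,N_2$ independently and uniformly, and set $Z_k=N(k)$, where $N(x)=N_1x+N_2x^2$. The users send

$$\begin{aligned}
X_{1,1}&=a_1+3Z_1, & X_{1,2}&=b_1-Z_1,\\
X_{2,2}&=b_2-2a_2+Z_2, & X_{2,3}&=-a_2-Z_2,\\
X_{3,3}&=-a_3+Z_3, & X_{3,4}&=b_3-2a_3-Z_3,\\
X_{4,4}&=b_4+Z_4, & X_{4,1}&=a_4+2Z_4.
\end{aligned}$$

Each relay adds its two messages. The key part of this sum is the slope of $N$ between the points of the relay's two users. The four slopes form the vector

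$$N_1(1,1,1,1)+N_2(0,3,0,2). \tag{5}$$

**Input sum recovery.** Direct substitution gives $S=(Y_1-Y_3,\ Y_2+Y_4-2Y_3)$.

**Server security.** The vector (5) is uniform on the kernel of this decoding map. Given the inputs, $Y$ is therefore uniform among the vectors that decode to $S$.

**Relay security.** Any two keys are independent and uniform, so each relay sees a uniform pair whatever the inputs are.

The rates are $(1,\frac12,\frac12,1)$. For general $B$, divided differences take the place of slopes. ◊

## V. General Scheme

### A. Scheme for $B\le K-1$

Assume for now that $q>K$. Take $L=B$ and fix distinct nonzero elements $\theta_1,\dots,\theta_K\in\mathbb F_q$, indexed modulo $K$.

*1) Key Design.* Let $M=\max\{B,K-B\}\le K-1$. The source key consists of the $M$ independent uniform coefficients of a polynomial $N$, and each user receives one value of $N$:

$$N(x)=\sum_{j=K-1-M}^{K-2}N_jx^j,\qquad Z_k=N(\theta_k). \tag{6}$$

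For each relay $i$ and each polynomial $f$, define the divided difference

$$D_i(f)=\sum_{k\in\mathcal U_i}\lambda_{k,i}f(\theta_k),\qquad \lambda_{k,i}=\prod_{j\in\mathcal U_i\setminus\{k\}}\frac1{\theta_k-\theta_j}\ne0. \tag{7}$$

By Lagrange's formula, $D_i(f)$ is the coefficient of $x^{B-1}$ in the polynomial of degree at most $B-1$ that agrees with $f$ on $\{\theta_k:k\in\mathcal U_i\}$. Hence

$$D_i(f)=0\quad\text{whenever }\deg f\le B-2. \tag{8}$$

Put $D(f)=(D_1(f),\dots,D_K(f))$ and

$$\mathcal P=\operatorname{Span}\{x^{B-1},\dots,x^{K-2}\},\qquad \mathcal C=D(\mathcal P)\subseteq\mathbb F_q^K.$$

Since $M\ge K-B$, the polynomial $N$ is a uniform element of $\mathcal P$ plus terms of degree at most $B-2$. By (8) and linearity, $D(N)$ is uniform on $\mathcal C$.

**Lemma 1.** *For each $k\in[K]$, every coset of $\mathcal C$ in $\mathbb F_q^K$ contains exactly one vector that is zero outside $\mathcal B_k$.*

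*Proof.* We show that $f\mapsto(D_i(f))_{i\notin\mathcal B_k}$ is a bijection from $\mathcal P$ to $\mathbb F_q^{K-B}$. Then, for each $v\in\mathbb F_q^K$, exactly one $f\in\mathcal P$ makes $v-D(f)$ zero outside $\mathcal B_k$. Both spaces have dimension $K-B$, so it suffices to prove injectivity.

Suppose $f\in\mathcal P$ and $D_i(f)=0$ for $i=k+B,\dots,k+K-1$. Let $g$ be the polynomial of degree at most $B-2$ that agrees with $f$ at $\theta_{k+1},\dots,\theta_{k+B-1}$, with $g=0$ if $B=1$. Put $h=f-g$. By (8), $D_i(h)=0$ for the same indices $i$.

Read these equations in the listed order. Equation $i$ involves $h(\theta_{i-B+1}),\dots,h(\theta_i)$. All but the last of these values are already known to be zero, and the last has a nonzero coefficient, so $h(\theta_i)=0$. Thus $h$ vanishes at the $K-1$ distinct points $\theta_{k+1},\dots,\theta_{k+K-1}$. As $\deg h\le K-2$, we get $h=0$. So $f=g$ lies in $\mathcal P$ and has degree at most $B-2$, which forces $f=0$. ∎

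*2) Message Design.* For $w\in\mathbb F_q^B$, write $\tilde w=(w,0,\dots,0)\in\mathbb F_q^K$. By Lemma 1, the coset $\tilde W_k+\mathcal C$ contains a unique vector $E_k=(E_{k,1},\dots,E_{k,K})$ that is zero outside $\mathcal B_k$. User $k$ computes it from $W_k$. The messages are

$$X_{k,i}=E_{k,i}+\lambda_{k,i}Z_k\quad(i\in\mathcal B_k),\qquad Y_i=\sum_{k\in\mathcal U_i}X_{k,i}. \tag{9}$$

Thus $L_X=B$, $L_{Y,i}=L_Z=1$ and $L_{Z_\Sigma}=M$. Dividing by $L=B$ gives the corner of (4).

**Proof of Recovery and Server Security.** Since $E_{k,i}=0$ for $k\notin\mathcal U_i$, equations (6), (7) and (9) give

$$Y=\sum_{k=1}^KE_k+D(N),\qquad\text{where }\ \sum_{k=1}^KE_k\in\tilde S+\mathcal C.$$

The vector $D(N)$ is uniform on $\mathcal C$ and independent of $W$. Given $W$, the vector $Y$ is therefore uniform on $\tilde S+\mathcal C$. This distribution depends only on $S$, which proves (2). By Lemma 1 with $k=1$, the only vector of $Y+\mathcal C$ that is zero outside $\mathcal B_1=[B]$ is $\tilde S$. This proves (1).

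**Proof of Relay Security.** Since $M\ge B$, the source key includes $N_{K-1-B},\dots,N_{K-2}$. Fix $W$ and the other coefficients of $N$. These $B$ uniform symbols enter $Z_{\mathcal U_i}$ through the matrix $(\theta_k^j)$, with $k\in\mathcal U_i$ and $K-1-B\le j\le K-2$. It is a Vandermonde matrix with rows scaled by $\theta_k^{K-1-B}\neq0$, so it is invertible. Hence $Z_{\mathcal U_i}$ is uniform on $\mathbb F_q^B$. So is $V_i$, because every $\lambda_{k,i}$ is nonzero. This holds for every value of $W$, which proves (3).

*3) Arbitrary Field Size.* For any $q$, choose $m$ with $q^m>K$ and identify $\mathbb F_q^m$ with $\mathbb F_{q^m}$ as a vector space over $\mathbb F_q$. Run the scheme over $\mathbb F_{q^m}$. The identification preserves sums and multiplies every length by $m$, so (1)–(3) and the rates are unchanged.

### B. Scheme for $B=K$

User $k$ leaves its link to Relay $k-1$ unused, and the scheme for $B=K-1$ runs on the remaining links. This attains the corner of (4) and completes the proof of achievability.

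## VI. Converse: Lower Bounds on Communication and Key Rates

Consider any scheme, linear or not, with $1\le B\le K$. Let

$$A_k=(W_j,Z_j)_{j\ne k}.$$

This tuple determines $X_j$ for every $j\ne k$, and hence $Y_i$ for every $i\notin\mathcal B_k$.

**Lemma 2.** *For each $k\in[K]$, $\ I(W_k;Y\mid A_k)=I(W_k;X_k\mid A_k)=L$.*

*Proof.* By independence, $H(W_k\mid A_k)=L$. By (1), the pair $(Y,A_k)$ determines $W_k=S-\sum_{j\ne k}W_j$. The pair $(X_k,A_k)$ determines $Y$, so it determines $W_k$ too. ∎

**Lemma 3.** $H(Y)\ge KL/B$.

*Proof.* For each $k$, Lemma 2 and the chain rule give

$$L\le H(Y\mid A_k)=\sum_{i=1}^KH(Y_i\mid Y_{1:i-1},A_k)\le\sum_{i\in\mathcal B_k}H(Y_i\mid Y_{1:i-1}),$$

because the terms with $i\notin\mathcal B_k$ are zero. Sum over $k$. Each $i$ lies in exactly $B$ of the sets $\mathcal B_k$, so the right sides add up to $B\,H(Y)$. ∎

**Lemma 4.** *Let $\mu_k=\min\{H(Z_{\mathcal U_k}),\,H(Z_{[K]\setminus\{k\}})\}$. Then $\sum_{k=1}^K\mu_k\ge KL$.*

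*Proof.* By relay security,

$$H(V_k)=H(V_k\mid W)=I(V_k;A_k\mid W)+H(V_k\mid W,A_k). \tag{10}$$

Given $W$, the view $V_k$ is a function of $Z_{\mathcal U_k}$, and $A_k$ is a function of $Z_{[K]\setminus\{k\}}$. So the first term on the right is at most $\mu_k$. For the second term,

$$H(V_k\mid W,A_k)\le H(X_k\mid W_k,A_k)=H(X_k\mid A_k)-L\le H(X_k\mid X_{1:k-1})-L. \tag{11}$$

The first step holds because $(X_k,A_k)$ determines $V_k$. The second is Lemma 2. The third holds because $A_k$ determines $X_{1:k-1}$.

The views $V_1,\dots,V_K$ together make up $X$. Summing (10) over $k$ and using (11) therefore gives

$$H(X)\le\sum_kH(V_k)\le\sum_k\mu_k+H(X)-KL. \tag{12}$$

Cancel $H(X)$. ∎

### A. Lower Bounds on Communication Rates

*1) Proof of $R_X\ge1$.* By Lemma 2, $L_X\ge H(X_k)\ge L$.

*2) Proof of $R_Y\ge1/\bar B$.* Lemma 3 gives $\sum_iL_{Y,i}\ge H(Y)\ge KL/B$, so $R_Y\ge1/B$. Next, (3) implies $I(S;Y_i)=0$. Since $S$ is uniform, (1) then gives

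$$L=I(S;Y)=I(S;Y_{[K]\setminus\{i\}}\mid Y_i)\le\sum_{j\ne i}L_{Y,j}. \tag{13}$$

Summing (13) over $i$ yields $R_Y\ge1/(K-1)$.

### B. Lower Bound on Source Key Rate

Every $\mu_k$ is at most $H(Z_{1:K})\le L_{Z_\Sigma}$, so Lemma 4 gives $R_{Z_\Sigma}\ge1$.

Given $W$, the vector $Y$ is a function of $Z_{1:K}$. Using (2) and then (1),

$$L_{Z_\Sigma}\ge H(Y\mid W)=H(Y\mid S)=H(Y)-L. \tag{14}$$

By Lemma 3, $R_{Z_\Sigma}\ge K/B-1$. These two bounds give the last inequality of (4) when $B\le K-1$. When $B=K$, that inequality is just $R_{Z_\Sigma}\ge1$.

### C. Lower Bound on Individual Key Rate

Each key has $L_Z$ symbols, so $\mu_k\le\min\{B,K-1\}L_Z=\bar BL_Z$. Lemma 4 gives $R_Z\ge1/\bar B$.

This completes the proof of Theorem 1. ∎

## VII. Discussion: The Individual Key Rate for $B=K$

In [1], the tuple $\big(1,\frac1{K-1},\frac1K,1\big)$ is ruled out for $B=K=2$ by a separate argument and is conjectured to be unachievable for $B=K\ge3$. Section VI-C excludes every $R_Z<1/(K-1)$ for all $K\ge2$, whatever the other three rates are. That argument uses only recovery and relay security.

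The improvement comes from the last term of (10), which measures the part of User $k$'s mask that the other users' keys do not determine. Such randomness can help to protect a relay's view. By (11), however, it adds at least as much to the entropy of the transmitted messages, and so it cancels in (12). At most $K-1$ keys remain in the bound.

## VIII. Conclusion

The rate region of HSA with cyclic association follows from one interpolation lemma and a few chain-rule inequalities. Fixing the keys before the input code removes the case distinctions and parameter searches from the scheme. The converse no longer rearranges the relay messages, and it settles $B=K$ together with the other cases. Collusion and non-cyclic association patterns are not treated here.
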